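\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Snp}{\mathbb{S}^n_+}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

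\title{Projection, Degeneracy, and a Secant Equation for Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The nearest point in a spectrahedron can be computed by applying Newton's
method to an equation in the dual variables. Im, Jung, Torregrosa-Bel\'en
and Wolkowicz proved that, under strict complementarity, the Jacobian at
a root is singular exactly when the nearest point is degenerate. Their
proof, like those of related results, starts from the spectral formula
for the derivative of the projection onto the semidefinite cone. We give
a short proof that needs no prior knowledge of this derivative, not even
its existence. Complementarity shows in one line that every finite
increment of the projection solves a Lyapunov equation. This equation and
the monotonicity of the projection yield both the Jacobian and its null
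space. They also give an explicit lower bound on generalized Jacobians
without strict complementarity. We illustrate with the elliptope and the
vontope.
\end{abstract}

\noindent{\bf Key Words:} spectrahedra, projection, degeneracy, Jacobian,
Lyapunov equation.

\noindent{\bf AMS Subject Classification:} 90C22, 90C25, 49J52.

\section{Introduction}

Nondegeneracy is the counterpart, in semidefinite programming, SDP, of
linear independence of the active constraints. It depends only on the
constraints and the point, yet it governs the local behaviour of Newton
methods, e.g.,~\cite{AHO98,ChanSun,ZST}. For the projection onto a
spectrahedron, Im, Jung, Torregrosa-Bel\'en and
Wolkowicz~\cite[Theorem~5.6]{IJTW} make this connection exact: at a
strictly complementary solution, the Jacobian of the dual equation is
singular if, and only if, the nearest point is degenerate.

Our purpose is to give a simpler proof of this theorem, with the same
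hypotheses. One linear operator, $H\mapsto XH+HX$, accounts for both sides
of the equivalence. Its null space is the subspace in the definition of
degeneracy of $X$; and, up to an invertible factor, it maps a small
perturbation of the matrix being projected to the exact change in the
projection. The only background we assume is the Moreau decomposition and
elementary facts about semidefinite matrices.

\subsection{Projection Problem}

Let $\Sn$ denote the real symmetric matrices of order $n$, with the trace
inner product and the Frobenius norm $\|\cdot\|$. The spectral norm is
$\|\cdot\|_2$. We write $X\succeq0$ for membership in the positive
semidefinite cone $\Snp$, and $X\succ0$ for positive definiteness. The
data are $W\in\Sn$, $b\in\Rm$, and a surjective linear map
$\cA:\Sn\to\Rm$ with adjoint $\cA^*$. The \emph{best approximation
problem}, \textbf{BAP}, for the nonempty \emph{spectrahedron} $\cF$ is
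\begin{equation}\label{eq:BAP}
\min\left\{\tfrac12\|X-W\|^2 : X\in\cF\right\},\qquad
\cF:=\{X\succeq0:\cA X=b\}.
\end{equation}
With $P$ denoting the projection onto $\Snp$, the Newton method
in~\cite{IJTW} looks for a root of
\begin{equation}\label{eq:F}
F(y):=\cA P(W+\cA^*y)-b .
\end{equation}

\subsubsection{Related Results}

The dual approach to \eqref{eq:BAP} is developed in~\cite{Malick}. For the
nearest correlation matrix, \cite{QiSun} proves that the generalized
Jacobians of $F$ at the root are positive definite. Equivalences between
nondegeneracy and nonsingularity appear in~\cite{ChanSun,Sun} for the full
optimality system of an SDP, and in~\cite{ZST} for augmented Lagrangian
subproblems, which have essentially the form \eqref{eq:F}. These papers and
\cite{IJTW} rely on entrywise descriptions of the (generalized)
derivatives of $P$ in a basis of eigenvectors. We compare the arguments in
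Remark~\ref{rem:compare}.

Two derivations of the derivative of $P$ are closest to our approach.
In~\cite{SunSun} it is expressed through an inverse Lyapunov operator, by
way of the matrix absolute value $(Y^2)^{1/2}$. Thus the formula for $G$
in \eqref{eq:G} below is known. In~\cite[Appendix~B]{BMB} the
complementarity equation is linearized, and the resulting Sylvester
equation is solved entry by entry in an eigenbasis. Our secant equation is
an exact, symmetrized counterpart of that linearization.

The other devices we use are also familiar. Symmetrizing complementarity
is standard for interior point methods~\cite{AHO98}, and studying a finite
perturbation through a Sylvester equation is classical,
e.g.,~\cite[Chapter~VII]{Bhatia}. Cancelling the outer factor $\cA$ by
positivity is a routine step; see e.g., the proof
of~\cite[Theorem~1]{DFL} for polyhedra. Our contribution is the proof that
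results from using the exact equation in place of a derivative formula.

\subsection{Outline}

Section~\ref{sec:background} recalls the optimality conditions and
expresses degeneracy through the Lyapunov operator.
Section~\ref{sec:main} derives the secant equation and proves the
characterization, Theorem~\ref{thm:main}. Section~\ref{sec:further}, which
is not needed for that proof, treats the failure of strict complementarity
and two examples. We conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:background}

\subsection{Projection and Optimality}

For $X,Z\succeq0$ we have $\ip XZ=\|X^{1/2}Z^{1/2}\|^2\ge0$, with equality
if, and only if, $XZ=0$. Each $Y\in\Sn$ has a unique \emph{Moreau
decomposition}~\cite{Moreau} into positive and negative parts,
\[
Y=X-Z,\qquad X\succeq0,\quad Z\succeq0,\quad XZ=0,
\]
and $X=P(Y)$. The Karush-Kuhn-Tucker, \textbf{KKT}, conditions for
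\eqref{eq:BAP} are
\begin{equation}\label{eq:KKT}
\bar X-\bar Z=W+\cA^*\bar y,\qquad \cA\bar X=b,\qquad
\bar X,\bar Z\succeq0,\qquad \ip{\bar X}{\bar Z}=0 .
\end{equation}
They say that $\bar X-\bar Z$ is the Moreau decomposition of
$W+\cA^*\bar y$ and that $F(\bar y)=0$. \emph{Strict complementarity}
means $\rank\bar X+\rank\bar Z=n$, or equivalently, $\bar X+\bar Z\succ0$.

\subsection{Degeneracy and the Lyapunov Operator}

For $X\succeq0$, let $\face(X,\Snp)$ be the smallest face of $\Snp$ that
contains $X$. Its \emph{conjugate face} is
\[
\face(X,\Snp)^\Delta=\{Z\succeq0:XZ=0\}.
\]
We write $\lin$ for the linear span, and use the same notion of
degeneracy as~\cite{IJTW}.

\begin{definition}[{\cite[Definition~3.3.1]{Pataki}}]\label{def:degen}
A point $X\in\cF$ is \emph{degenerate} if
\[
\lin\big(\face(X,\Snp)^\Delta\big)\cap\range(\cA^*)\neq\{0\},
\]
and \emph{nondegenerate} otherwise.
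\end{definition}

The \emph{Lyapunov operator} $L_X:\Sn\to\Sn$ is $L_XH:=XH+HX$. The
following fact is standard.

\begin{lemma}\label{lem:lyap}
Let $X\succeq0$. Then
\[
\nul L_X=\{H\in\Sn:XH=0\}=\lin\big(\face(X,\Snp)^\Delta\big).
\]
In particular, $L_X$ is invertible if $X\succ0$.
\end{lemma}
\begin{proof}
Since $\ip H{L_XH}=2\|X^{1/2}H\|^2$, the equation $L_XH=0$ implies $XH=0$.
The converse holds as $HX=(XH)^T$. The middle subspace contains the
conjugate face, and it is spanned by the matrices $vv^T$, $v\in\nul X$,
which belong to that face.
\end{proof}

\section{Singularity of the Jacobian and Degeneracy}\label{sec:main}

\subsection{A Secant Equation for the Projection}

We compare the projections of two arbitrary matrices.
Item~\ref{it:secant} below is the \emph{secant equation}.
Item~\ref{it:firm} is the usual firm nonexpansiveness of a projection.

\begin{lemma}\label{lem:secant}
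Let $Y=X-Z$ and $Y+H=X'-Z'$ be Moreau decompositions, and let
$D:=X'-X=P(Y+H)-P(Y)$. Then:
\begin{enumerate}[(i)]
\item\label{it:secant} $L_{X+Z'}D=L_XH$;
\item\label{it:firm} $\|D\|^2\le\ip DH$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $H=D+Z-Z'$ and $XZ=X'Z'=0$. Therefore
\begin{equation}\label{eq:key}
XH=XD-XZ'=XD+DZ'.
\end{equation}
Adding \eqref{eq:key} to its transpose gives \ref{it:secant}. For
\ref{it:firm},
\[
\ip D{H-D}=\ip{X'-X}{Z-Z'}=\ip{X'}Z+\ip X{Z'}\ge0. \qedhere
\]
\end{proof}

\subsection{Characterization of Degeneracy}

We now prove \cite[Theorem~5.6]{IJTW}. The existence of the Jacobian and
a description of its null space come with the proof.

\begin{theorem}\label{thm:main}
Suppose that $(\bar X,\bar y,\bar Z)$ is a strictly complementary solution
of \eqref{eq:KKT}. Then $F$ is differentiable at $\bar y$, and
\begin{equation}\label{eq:null}
\nul F'(\bar y)=
\left\{h\in\Rm:\cA^*h\in\lin\big(\face(\bar X,\Snp)^\Delta\big)\right\}.
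\end{equation}
In particular, $F'(\bar y)$ is singular if, and only if, $\bar X$ is
degenerate.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:secant} at $Y=\bar X-\bar Z=W+\cA^*\bar y$.
Item~\ref{it:firm} gives $\|D\|\le\|H\|$, so $Z'=\bar Z+D-H\to\bar Z$ as
$H\to0$. Thus $L_{\bar X+Z'}$ tends to $L_{\bar X+\bar Z}$, which is
invertible since $\bar X+\bar Z\succ0$. For small $H$,
item~\ref{it:secant} now reads
\begin{equation}\label{eq:G}
D=L_{\bar X+Z'}^{-1}L_{\bar X}H=GH+o(\|H\|),\qquad
G:=L_{\bar X+\bar Z}^{-1}L_{\bar X}.
\end{equation}
Hence $P'(Y)=G$ and $F'(\bar y)=\cA G\cA^*$.

Let $h\in\Rm$. Taking $H=t\cA^*h$ in item~\ref{it:firm}, dividing by
$t^2$, and letting $t\to0$, we get
\[
\|G\cA^*h\|^2\le\ip{G\cA^*h}{\cA^*h}=\ip{F'(\bar y)h}{h}.
\]
Consequently,
\[
F'(\bar y)h=0\iff G\cA^*h=0\iff L_{\bar X}\cA^*h=0 .
\]
By Lemma~\ref{lem:lyap} this is \eqref{eq:null}. The last assertion
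follows from Definition~\ref{def:degen}, as $\cA^*$ is injective.
\end{proof}

The behaviour near the optimum follows by continuity.

\begin{corollary}\label{cor:near}
In the setting of Theorem~\ref{thm:main}, let $k$ be the dimension of
$\lin(\face(\bar X,\Snp)^\Delta)\cap\range(\cA^*)$. Then $P$ is
continuously differentiable near $\bar X-\bar Z$, and so is $F$ near
$\bar y$. As $y\to\bar y$, exactly $k$ singular values of $F'(y)$ tend to
zero, and the others have positive limits.
\end{corollary}
\begin{proof}
The derivation of \eqref{eq:G} applies at every Moreau decomposition
$Y=X-Z$ with $X+Z\succ0$. Since $X$ and $Z$ depend continuously on $Y$,
these $Y$ form an open set, on which $P'(Y)=L_{X+Z}^{-1}L_X$ is
continuous. By \eqref{eq:null}, $F'(\bar y)$ has nullity $k$.
\end{proof}

In particular, the Clarke generalized Jacobians of $P$ at $\bar X-\bar Z$
and of $F$ at $\bar y$ are singletons. So $F'(\bar y)$ is the matrix that
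the algorithm in~\cite{IJTW} forms at $\bar y$.

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
The earlier arguments start from the theorem that $P$ is differentiable at
a nonsingular $Y=U\Diag(\lambda)U^T$, $U^TU=I$, with
\[
P'(Y)H=U\big(\Omega\circ(U^THU)\big)U^T,\qquad
\Omega_{ij}=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}
                 {|\lambda_i|+|\lambda_j|},
\]
where $\circ$ is the Hadamard product, or from its extension to singular
$Y$. The proof in~\cite{IJTW} then rotates and partitions the constraint
matrices, vectorizes them, recognizes $F'(\bar y)$ as a weighted Gram
matrix, and applies the block test for degeneracy from~\cite{Pataki}. The
shortest route we know of, in the style of~\cite{QiSun,ZST}, instead
inspects the blocks of the sum
$\sum_{i,j}\Omega_{ij}(U^T(\cA^*h)U)_{ij}^2$. That last step is brief, but
the formula behind it needs its own proof, e.g., from the
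L\"owner--Daleckii--Krein theory of matrix
functions~\cite[Chapter~V]{Bhatia}, or as in~\cite{BMB,SunSun}.

Here the single line \eqref{eq:key} and the continuity of matrix inversion
replace both the formula and the block computations. No eigenbasis is
chosen, and no differentiability theorem or implicit function theorem is
invoked. Strict complementarity is used once, to invert
$L_{\bar X+\bar Z}$.
\end{remark}

\section{Failure of Strict Complementarity and Examples}\label{sec:further}

\subsection{Generalized Jacobians}

The function $F$ is Lipschitz. Its \emph{Clarke generalized Jacobian}
$\partial F(\bar y)$ is the convex hull of the limits of $F'(y)$ as
$y\to\bar y$ through points of differentiability. One direction of
Theorem~\ref{thm:main} is known to hold for $\partial F(\bar y)$ without
strict complementarity, cf.~\cite{QiSun,ZST}. Equation~\eqref{eq:key}
gives it with an explicit constant, and with no description of
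$\partial P$.

\begin{prop}\label{prop:clarke}
Let $(\bar X,\bar y,\bar Z)$ solve \eqref{eq:KKT}, and let
$J\in\partial F(\bar y)$. Then
\begin{equation}\label{eq:bound}
\|\bar X(\cA^*h)\|^2\le\big(\|\bar X\|_2+\|\bar Z\|_2\big)^2\ip{Jh}h,
\qquad\forall h\in\Rm .
\end{equation}
In particular, $J$ is nonsingular if $\bar X$ is nondegenerate.
\end{prop}
\begin{proof}
In the notation of Lemma~\ref{lem:secant}, equation \eqref{eq:key} and
item~\ref{it:firm} give
\[
\|XH\|^2\le\big(\|X\|_2+\|Z'\|_2\big)^2\|D\|^2
        \le\big(\|X\|_2+\|Z'\|_2\big)^2\ip DH .
\]
Let $F$ be differentiable at $y$, and take $Y=W+\cA^*y$, $H=t\cA^*h$. Then
$\ip DH=t\ip{F(y+th)-F(y)}h$. Dividing by $t^2$ and letting $t\to0$ yields
\[
\|X(\cA^*h)\|^2\le\big(\|X\|_2+\|Z\|_2\big)^2\ip{F'(y)h}h .
\]
As $y\to\bar y$ we have $(X,Z)\to(\bar X,\bar Z)$. Taking limits and then
convex combinations proves \eqref{eq:bound}. If $\bar X$ is nondegenerate
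and $h\ne0$, then the left side of \eqref{eq:bound} is positive by
Lemma~\ref{lem:lyap}.
\end{proof}

The other direction can fail, even when $F$ is smooth.

\begin{example}[A degenerate point with a nonsingular Jacobian]
Let $n=2$, $m=1$, $\cA X=X_{11}-X_{22}$, $b=0$, and $W=0$. Then
\[
F(y)=\max\{y,0\}-\max\{-y,0\}=y .
\]
The solution of \eqref{eq:KKT} is $\bar y=0$, $\bar X=\bar Z=0$, and
$\partial F(0)=\{1\}$. But $\bar X$ is degenerate, as its conjugate face
spans $\mathbb{S}^2$. This does not conflict with results of the type
in~\cite{ZST}. They concern the set $\cA\,\partial P(\bar X-\bar Z)\cA^*$,
which here contains $0$ and so is larger than $\partial F(0)$.
\end{example}

\subsection{The Elliptope and the Vontope}

We return to the two classes of spectrahedra considered
in~\cite[Section~5.3]{IJTW}.

\begin{example}[Elliptope]
Let $\cA=\diag$ and let $b$ be the all-ones vector, so that $\cF$ consists
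of the correlation matrices. Each column $\bar Xe_i$ of $\bar X$ contains
an entry equal to $1$. Hence
\[
\|\bar X\Diag(h)\|^2=\sum_{i=1}^n h_i^2\|\bar Xe_i\|^2\ge\|h\|^2 .
\]
By \eqref{eq:bound}, every $J\in\partial F(\bar y)$ satisfies
$\ip{Jh}h\ge(\|\bar X\|_2+\|\bar Z\|_2)^{-2}\|h\|^2$. This recovers the
positive definiteness proved in~\cite{QiSun}.
\end{example}

\begin{example}[Vontope]
Suppose that $\bar X=xx^T$ has rank one and that strict complementarity
holds. By \eqref{eq:null} and Lemma~\ref{lem:lyap}, $\nul F'(\bar y)$ is
defined by the $n$ equations $(\cA^*h)x=0$, so its dimension is at least
$m-n$. The facially reduced SDP relaxation of the quadratic assignment
problem of size $p\ge3$ has order $n=(p-1)^2+1$ and $m=p^3-2p^2+1$
independent constraints~\cite{ZKRW}. If the nearest point is a lifted
permutation matrix and strict complementarity holds, then the Jacobian has
nullity at least $p(p-1)(p-2)-1$.
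\end{example}

\section{Conclusions}\label{sec:concl}

The equivalence in~\cite{IJTW} between a degenerate nearest point and a
singular Jacobian follows from the identity $XH=XD+DZ'$ and the inequality
$\|D\|^2\le\ip DH$. Both hold for finite increments of the projection, and
both are immediate from complementarity. Under strict complementarity they
show that the Jacobian exists and has the same null space as
$h\mapsto\bar X(\cA^*h)$. Without it, they still bound every generalized
Jacobian from below in terms of this map.

\end{document}
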